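# Rate-Optimal Excitation for Edge-Based Topology Identification of Signed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the edge-based adaptive protocol of Sekercioglu, Wang, Fontan and Dimarogonas can identify a noise-free undirected signed network of $N\ge3$ agents. For a control gain $c>0$, the best exponential rate of the joint weight and disagreement errors, over all excitation signals, is $2(c+\bar\lambda)/(N+2)$. Here $\bar\lambda$ is the trace of the repelling Laplacian divided by $N-1$. One smooth bounded signal, depending only on $N$ and $c$ and of amplitude polynomial in them, attains this rate exactly for all graphs with weights in $[-1,1]$. Hence identification and tracking are possible if and only if $c>-\bar\lambda$, whatever the smallest Laplacian eigenvalue is. For $N\ge4$, every periodic signal is strictly suboptimal for almost all weights. The optimal signal does not vanish, so the agents track it without synchronizing.

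## I. INTRODUCTION

Networks in which some agents cooperate and others compete are commonly modeled by signed graphs [1]. In the repelling model, antagonistic edges push states apart, and the Laplacian $L$ may be indefinite. A controller that learns such a network must therefore also handle unstable modes that it does not know.

Adaptive identification methods make the network track an exciting auxiliary signal and update the estimated weights from the tracking error [2], [3]. Sekercioglu, Wang, Fontan and Dimarogonas [4] extended the edge-based method of [3] to undirected signed graphs. They require the gain to satisfy $c>-\lambda_{\min}(L)$, which holds for $c>N$ when the weights lie in $[-1,1]$. Razaq *et al.* [5] treat directed graphs and let the gain grow adaptively. These analyses belong to the classical theory of dissipative systems with skew-symmetric coupling [6], in which the gain provides stability and the excitation provides convergence. They do not determine the best rate, or whether the spectral condition is needed.

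We ask what the protocol of [4] achieves with the *best* excitation, and whether that excitation can be chosen without knowing the graph. The excitation acts on the error as a rotation, so the closest earlier work is on stabilization by vibration [7], noise [8] and rotation [9], [10]. There, Liouville's formula limits the decay rate in terms of the trace, and the limit is approached as the intensity of the rotation tends to infinity. In [11] it is attained by a rotation computed from the known system matrix. The role of the trace is thus classical.

Our main contribution is to attain the limit *exactly*, with one *bounded* signal, for a whole ball of *unknown* system matrices. Theorem 1 and Lemma 1 establish this for any linear family of rotations that commutes only with scalars. To our knowledge this is new for stabilization by rotation as well. We then show that the edge-based regressor is such a family, with an amplitude polynomial in $N$ (Proposition 2). For identification and tracking, the mean eigenvalue of $L$ therefore replaces the smallest one in the gain condition. Periodic signals cannot achieve this when $N\ge4$ (Proposition 3).

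The proof borrows ideas from spin and quantum control. Concatenating cyclic permutations of an imperfect pulse cycle comes from broadband decoupling [12], [13]. Cancelling an unknown error by group averaging, and doing so recursively, appears in [14], [15] and in inverse-free gate compilation [16], [17]. Our transition matrices are not unitary. We need a recursion that converges at a fixed amplitude and also keeps all intermediate transition matrices bounded.

*Notation:* We write $|\cdot|$ for the Euclidean norm and its induced matrix norm, $e_i$ for the standard basis of $\mathbb R^N$, and $\mathbf 1$ for a vector of ones. The real skew-symmetric $d\times d$ matrices form $\mathfrak{so}(d)$, and $[X,Y]:=XY-YX$.

## II. PRELIMINARIES ON STABILIZATION BY ROTATION

Let $J:\mathbb R^N\to\mathfrak{so}(d)$ be linear, with $d\ge2$. For a continuous signal $r$, consider
$$\dot\xi=\big(A+J(r(t))\big)\xi, \tag{1}$$
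and let $\Phi_A(t)$ be its transition matrix from time $0$. Liouville's formula gives $\det\Phi_A(t)=e^{t\operatorname{tr}A}$.

We use two standard estimates. If $\dot U=\Omega(t)U$ and $\dot V=(\Omega(t)+\Delta(t))V$, with $\Omega(t)\in\mathfrak{so}(d)$ and $U(0)=V(0)=I$, then
$$|V(t)-U(t)|\le \exp\Big(\int_0^t|\Delta|\Big)-1. \tag{2}$$
If $U_1,\dots,U_k$ are orthogonal and $|V_i-U_i|\le\delta_i$, then
$$|V_k\cdots V_1-U_k\cdots U_1|\le e^{\delta_1+\dots+\delta_k}-1. \tag{3}$$

**Definition 1.** A *balanced loop* for $J$ consists of vectors $v_1,\dots,v_h$ with $|v_i|\le1$ and $|J(v_i)|\le1$, and indices $0=h_1\le\dots\le h_q\le h$, with two properties. First, $e^{J(v_h)}\cdots e^{J(v_1)}=I$. Second, the partial products $g_j:=e^{J(v_{h_j})}\cdots e^{J(v_1)}$, where $g_1=I$, satisfy
$$\Big|\sum_{j=1}^q g_jXg_j^{-1}\Big|\le\frac{|X|}{8}\quad\text{for all traceless }X\in\mathbb C^{d\times d}. \tag{4}$$
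The *size* of the loop is $\Lambda:=d+q+h$.

Note that (4) bounds a sum, which is stronger than bounding the average.

**Lemma 1.** If only scalar matrices commute with every $J(v)$, then $J$ has a balanced loop.

*Proof.* Let $\Gamma$ be the group of finite products of matrices $e^{J(v)}$, and let $\bar\Gamma$ be its compact closure. Let $T_g$ be the isometry $X\mapsto gXg^{-1}$ of the traceless matrices. The Haar average of $T_gX$ over $\bar\Gamma$ is traceless and commutes with every $J(v)$, so it is zero. Hence $\sum_i\alpha_iT_{k_i}=0$ for a finite convex combination with $k_i\in\bar\Gamma$.

Dirichlet's simultaneous approximation theorem gives integers $Q\ge1$ and $n_i$ with $\sum_i|Q\alpha_i-n_i|<1/8$. The $n_i$ are nonnegative and not all zero, and $\sum_i n_iT_{k_i}$ has operator norm below $1/8$. This remains true if the $k_i$ are replaced by close elements of $\Gamma$. List these with multiplicities $n_i$, and multiply them on the right by the inverse of the first. This gives $g_1=I,g_2,\dots,g_q\in\Gamma$ satisfying (4).

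Finally, set $g_{q+1}=I$ and write each $g_{j+1}g_j^{-1}$ as a product of exponentials, subdivided to meet the norm bounds. ∎

## III. MODEL AND PROBLEM FORMULATION

Let $N\ge3$ and $M=N(N-1)/2$, and let $E\in\mathbb R^{N\times M}$ be an incidence matrix of the complete graph. As in [4], the network is
$$\dot x=F(x)-Lx+u,\qquad L=E\operatorname{diag}(w)E^\top .$$
The function $F$ is known. The vector $w\in\mathbb R^M$ holds the unknown signed weights, with zeros for absent edges. Put $B(v):=E\operatorname{diag}(E^\top v)$. Since $|E|=\sqrt N$,
$$|B(v)|\le\sqrt N\,\max_{i,j}|v_i-v_j|. \tag{5}$$

For a gain $c>0$ and an auxiliary signal $\hat x$, the protocol of [4] is
$$u=-F(x)-c\tilde x+\dot{\hat x}+B(\hat x)\hat w,\qquad \dot{\hat w}=-B(\hat x)^\top\tilde x, \tag{6}$$
where $\tilde x:=x-\hat x$. With $\tilde w:=w-\hat w$, it gives
$$\dot{\tilde x}=-(cI+L)\tilde x-B(\hat x)\tilde w,\qquad \dot{\tilde w}=B(\hat x)^\top\tilde x .$$

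The average of $\tilde x$ decays as $e^{-ct}$ and is decoupled from the rest, so we remove it. Let $y$ be the projection of $\tilde x$ on $\mathbf 1^\perp$, which we call the disagreement error. Then $\xi:=(y,\tilde w)$ lies in a Euclidean space of dimension $d=(N-1)(N+2)/2$ and satisfies
$$\dot\xi=(A+J(\hat x))\xi,\qquad A=\begin{bmatrix}-(cI+L)|_{\mathbf 1^\perp}&0\\0&0\end{bmatrix},\qquad J(v)=\begin{bmatrix}0&-B(v)\\B(v)^\top&0\end{bmatrix}. \tag{7}$$
The auxiliary signal is generated by
$$\dot{\hat x}=-\hat x+\phi(t,\xi). \tag{8}$$
Any prescribed smooth signal is obtained by taking $\phi=\dot{\hat x}(t)+\hat x(t)$.

The problem is to choose the excitation so that $\xi$ decays as fast as possible. The protocol (6) is fixed, and our upper bounds make no claim about other estimators. The answer involves
$$\bar\lambda:=\frac{\operatorname{tr}L}{N-1}=\frac{2}{N-1}\sum_{k=1}^M w_k,\qquad \gamma^*:=-\frac{\operatorname{tr}A}{d}=\frac{2(c+\bar\lambda)}{N+2}. \tag{9}$$

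## IV. MAIN RESULTS

We first show that the rate cannot exceed $\gamma^*$ (Proposition 1), and then construct a signal that attains it (Theorem 1 and Proposition 2). Next we examine periodic and weak signals (Propositions 3 and 4). Finally, we remove the bound on the weights (Proposition 5).

Part (i) below is the classical volume bound. Part (ii) extends it to feedback excitations and to the weight error alone.

**Proposition 1.**

(i) For every continuous signal $\hat x(t)$, system (7) satisfies $|\Phi_A(t)|\ge e^{-\gamma^*t}$ for all $t\ge0$.

(ii) Let $\phi$ be continuous with $\phi(\cdot,0)$ bounded, and let $\hat x^0$ solve (8) with $\xi\equiv0$. Suppose there are $K,\delta,\gamma>0$ such that, for every $s\ge0$, all solutions of (7)–(8) with $\hat x(s)=\hat x^0(s)$ and $|\xi(s)|\le\delta$ satisfy
$$|\tilde w(t)|\le Ke^{-\gamma(t-s)}|\xi(s)|,\qquad t\ge s. \tag{10}$$
Then $\gamma\le\gamma^*$.

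*Proof.* Part (i) follows from $|\Phi_A(t)|^d\ge\det\Phi_A(t)=e^{-d\gamma^*t}$.

For (ii), take $\xi(s)=\eta\xi_0$ and let $\eta\to0$. Skew-symmetry gives $|\xi(t)|\le e^{|A|(t-s)}|\xi(s)|$. Hence $\hat x\to\hat x^0$ on compact intervals, and $\xi/\eta$ converges to a solution of the linear system (7) driven by $\hat x^0$. All solutions of this linear system therefore satisfy (10).

Fix $T>0$ with $Ke^{-\gamma T}\le1/2$. We claim that these solutions satisfy $|\xi(s)|\le K'\max_{[s,s+T]}|\tilde w|$ for a constant $K'$ independent of $s$ and of the solution.

Suppose not. Since $\hat x^0$ is bounded and Lipschitz, the Arzelà–Ascoli theorem gives a uniform limit $v$ of its time shifts on $[0,T]$, for which (7) has a nonzero solution with $\tilde w\equiv0$. Then $y(t)\ne0$ and $B(v(t))^\top y(t)=0$, that is,
$$(v_i-v_j)(y_i-y_j)=0\quad\text{for all }i,j .$$
Since $y(t)$ is not a multiple of $\mathbf 1$, the pairs with $y_i\ne y_j$ form a connected graph on all the nodes. So all entries of $v(t)$ are equal, and $J(v)\equiv0$. Every solution of the limit system then has constant $\tilde w$. This contradicts the inequality $|\tilde w(T)|\le|\xi(0)|/2$ inherited from (10).

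The claim and (10) give $|\Phi_A(t)|\le K'Ke^{-\gamma t}$, and (i) completes the proof. ∎

To attain the bound, we prove a result about the general system (1).

**Theorem 1.** Let $J$ have a balanced loop of size $\Lambda$, and put $\kappa=4\cdot10^5\Lambda^3$. There is a smooth signal $r$, with $|r|\le2$ and each derivative bounded, that has the following property. For every $A\in\mathbb R^{d\times d}$ with $\kappa|A|\le1$, every nonzero solution of (1) satisfies
$$\left|\ln\frac{|\xi(t)|}{|\xi(s)|}-\frac{\operatorname{tr}A}{d}(t-s)\right|\le\kappa|A|\qquad\text{for all }t\ge s\ge0 .$$

The proof rests on two lemmas. Set
$$\varepsilon_0=(100\Lambda)^{-2},\qquad\rho=\frac{\varepsilon_0}{2\Lambda},\qquad\mathcal A=\{A\in\mathbb C^{d\times d}:\operatorname{tr}A=0,\ |A|\le\rho\}.$$
All estimates in the two lemmas are uniform over $A\in\mathcal A$.

Fix a smooth function $b$ with compact support in $(0,1)$, $0\le b\le2$ and $\int b=1$. The *pulse* of duration $\tau$ and area $v$ is the signal $\tau^{-1}b(t/\tau)v$ on $[0,\tau]$. When $A=0$, its transition matrix is $e^{J(v)}$. A *word* $\omega$ is a finite sequence of pulses, played from left to right. Its *height* is
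$$H(\omega):=\sup_{A\in\mathcal A}\ \sup_t\ \ln|\Phi_A(t)|\ \ge0,$$
where $t$ ranges over the duration of $\omega$.

A word is an *$\varepsilon$-tour* if its total transition matrix $W$ satisfies $|W-I|\le\varepsilon$, and it has prefixes $p_1=\emptyset,p_2,\dots,p_q$, independent of $A$, whose transition matrices satisfy $|P_j-g_j|\le\varepsilon$.

The first lemma improves the endpoint of a tour.

**Lemma 2.** Let $\omega$ be an $\varepsilon$-tour with $|W-I|\le\eta\le\varepsilon\le2\varepsilon_0$. Write $\omega=p_j\sigma_j$, and set
$$\omega^+:=(\sigma_1p_1)(\sigma_2p_2)\cdots(\sigma_qp_q).$$
Then $\omega^+$ is an $\varepsilon$-tour that begins with $\omega$, and
$$|W^+-I|\le\eta/4,\qquad H(\omega^+)\le H(\omega)+3\Lambda\varepsilon .$$

*Proof.* The first block is $\omega$, so the prefixes $p_j$ are retained. Put $X=W-I$. The $j$th block has transition matrix $P_jWP_j^{-1}=I+Y_j$, where $Y_j=P_jXP_j^{-1}$. Writing $P_j=g_j(I+\Delta_j)$ with $|\Delta_j|\le\varepsilon$, we get
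$$|Y_j-g_jXg_j^{-1}|=\big|[\Delta_j,X](I+\Delta_j)^{-1}\big|\le3\varepsilon\eta .$$
In particular $|Y_j|\le2\eta$. Expanding the product of the blocks gives $|W^+-I-\sum_jY_j|\le(2q\eta)^2$.

Since $A$ is traceless, $\det(I+X)=1$. Expanding in the eigenvalues of $X$ yields
$$|\operatorname{tr}X|\le(1+\eta)^d-1-d\eta\le d^2\eta^2 .$$
Applying (4) to the traceless part of $X$ gives $|\sum_jg_jXg_j^{-1}|\le\eta/8+2qd\eta^2$. Altogether,
$$|W^+-I|\le\frac\eta8+(2qd+3q+4q^2)\varepsilon\eta\le\frac\eta8+4\Lambda^2\varepsilon\eta\le\frac\eta4 .$$

At any time in the $j$th block, the transition matrix of $\omega^+$ equals $VP_j^{-1}\Pi$ or $VWP_j^{-1}\Pi$. Here $V$ is the transition matrix of $\omega$ at some time, and $\Pi=(I+Y_{j-1})\cdots(I+Y_1)$. Using $|W|\le e^{\varepsilon}$ and $|P_j^{-1}|\le e^{2\varepsilon}$, we obtain $H(\omega^+)\le H(\omega)+(2q+1)\varepsilon$. ∎

Iterating Lemma 2 alone does not give a bounded height, because the prefixes never become more accurate. The next lemma improves them too.

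**Lemma 3.** Let $\omega$ be an $\varepsilon$-tour with $\varepsilon\le\varepsilon_0$, and put $\ell=\lceil\varepsilon^{-1/2}\rceil$ and $\nu=2^\ell$. There is an $(\varepsilon/2)$-tour $\omega'$, lasting at least as long as $\omega$, with
$$H(\omega')\le H(\omega)+13\Lambda\sqrt\varepsilon .$$
Each pulse of $\omega'$ either occurs in $\omega$, or has duration $\varepsilon^2$ and area of norm at most $1/\nu$.

*Proof.* Put $\tau=\varepsilon^2$. Since $\ell\ge100$, we have $\nu\ge\ell^4\ge1/\tau$.

Place a pulse of duration $\tau$ and area zero in front of $\omega$. This multiplies the later transition matrices on the right by $e^{\tau A}$. With $p_1$ kept empty, the result is a $2\varepsilon$-tour of height at most $H(\omega)+\tau$. Apply Lemma 2 to it $\ell$ times. We obtain a word $\zeta$ that begins with the zero pulse and whose total transition matrix $Z$ satisfies
$$|Z-I|\le\frac{2\varepsilon}{\nu^2}\le\frac\tau\nu,\qquad H(\zeta)\le H(\omega)+\tau+12\Lambda\sqrt\varepsilon . \tag{11}$$

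Let $\zeta_i$ be $\zeta$ with its first pulse replaced by the pulse of duration $\tau$ and area $v_i/\nu$. This pulse has transition matrix $e^{\tau A}G(\tau)$, where $G(0)=I$ and
$$\dot G=\frac{b(t/\tau)}{\nu\tau}\,e^{-tA}J(v_i)e^{tA}\,G .$$
On $[0,\tau]$ we have $|e^{-tA}J(v_i)e^{tA}-J(v_i)|\le3\tau$. Thus (2) gives $|G(\tau)-e^{J(v_i)/\nu}|\le4\tau/\nu$.

After the first pulse, the transition matrix of $\zeta_i$ is that of $\zeta$ multiplied on the right by $G(\tau)$. During the first pulse, its norm is at most $e^\tau$. Hence
$$|ZG(\tau)-e^{J(v_i)/\nu}|\le\frac{6\tau}\nu,\qquad H(\zeta_i)\le H(\zeta)+4\tau . \tag{12}$$

Now let $\omega':=\zeta_1^{\nu}\zeta_2^{\nu}\cdots\zeta_h^{\nu}$, where powers denote repetition. By (3) and (12), after any number of complete blocks the transition matrix is within $e^{6h\tau}-1\le\varepsilon/2$ of the corresponding product of the orthogonal matrices $e^{J(v_i)/\nu}$. That product is $g_j$ after $\nu h_j$ blocks and $I$ at the end. So $\omega'$ is an $(\varepsilon/2)$-tour, and
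$$H(\omega')\le6h\tau+\max_iH(\zeta_i).$$
The height bound follows from (11), (12) and $(6h+5)\tau\le\Lambda\sqrt\varepsilon$. ∎

*Proof of Theorem 1.* Let $\omega_0$ consist of pulses of unit duration with areas $v_1,\dots,v_h$. By (2), it is an $\varepsilon_0$-tour of height at most $\varepsilon_0$. Lemma 3 produces $\varepsilon_k$-tours $\omega_k$ with $\varepsilon_k=2^{-k}\varepsilon_0$. Define
$$r:=\omega_0\,\omega_1\,\omega_2\cdots .$$
Each word lasts at least one time unit, so $r$ is defined and smooth on $[0,\infty)$.

A pulse introduced by Lemma 3 has amplitude at most $2/(\nu\tau)\le2$. Its $m$th derivative is at most $2^{-1/\sqrt\varepsilon}\varepsilon^{-2m-2}\sup|b^{(m)}|$, which is bounded over $\varepsilon\in(0,1]$. This proves the bounds on $r$.

At any time, the signal played so far consists of complete tours followed by part of one tour. Hence, for $A\in\mathcal A$ and $t\ge0$,
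$$\ln|\Phi_A(t)|\le\sum_k\varepsilon_k+\sup_kH(\omega_k)\le3\varepsilon_0+\frac{13\Lambda\sqrt{\varepsilon_0}}{1-2^{-1/2}}<\ln2 . \tag{13}$$
The map $A\mapsto\Phi_A(t)-\Phi_0(t)$ is holomorphic, vanishes at $0$, and has norm at most $3$ on $\mathcal A$. The Schwarz lemma on each complex line through $0$ gives $|\Phi_A(t)-\Phi_0(t)|\le3|A|/\rho$.

Finally, let $A$ be real with $\kappa|A|\le1$, and note that $\kappa\ge18/\rho$. The traceless part of $A$ has norm at most $2|A|\le\rho$, so
$$\big|e^{-t\operatorname{tr}A/d}\,\Phi_A(t)-\Phi_0(t)\big|\le\theta:=\kappa|A|/3\le1/3\qquad\text{for all }t\ge0 .$$
Since $\Phi_0(t)$ is orthogonal and $\ln\frac{1+\theta}{1-\theta}\le3\theta$, the result follows. ∎

We return to the network. The excitation has only $N-1$ effective components, while the error space has dimension of order $N^2$. Nevertheless, these components generate enough rotations.

**Lemma 4.** For every $N\ge3$, the map $J$ in (7) has a balanced loop of size at most $N^{C_0}$, where $C_0$ is an absolute constant.

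*Proof.* Let $f_{ij}=f_{ji}\in\mathbb R^M$ be the unit vector of the edge $\{i,j\}$. Then
$$B_i:=B(e_i)=\sum_{k\ne i}(e_i-e_k)f_{ik}^\top,\qquad B_iB_j^\top=-(e_i-e_j)(e_i-e_j)^\top\quad(i\ne j). \tag{14}$$

*Step 1: existence.* Let $X$ commute with every $J(v)$. Conjugation by $\operatorname{diag}(I,-I)$ changes the sign of $J(v)$. So the block-diagonal part $\operatorname{diag}(X_1,X_2)$ and the off-diagonal part $X'$ of $X$ each commute with every $J(v)$.

Commutation with $J(e_i)J(e_j)$ and (14) show that each $e_i-e_j$ is an eigenvector of $X_1$. The identity $(e_i-e_j)+(e_j-e_k)=e_i-e_k$ forces a common eigenvalue, so $X_1=\mu I$. Then $B_i(X_2-\mu I)=0$ for all $i$, and (14) gives $X_2=\mu I$.

The same argument applies to the block-diagonal matrix $X'^\top X'$, which is therefore scalar. Since $M>N-1$, the matrix $X'$ is singular, so $X'=0$. Lemma 1 now gives a balanced loop. It remains to bound the size, and for this we may assume $N\ge9$.

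*Step 2: brackets of bounded degree.* A *bracket of degree $k$* is an iterated commutator of $k$ matrices of the form $\pm J(e_i)/\sqrt N$. These generators have norm at most $1$ by (5). For $Y:\mathbb R^M\to\mathbf 1^\perp$, put
$$\mathcal J(Y)=\begin{bmatrix}0&-Y\\Y^\top&0\end{bmatrix},\qquad R_{ij}=B_i^\top B_j-B_j^\top B_i .$$
By (14) and block multiplication,
$$[J(e_j),J(e_i)]=\operatorname{diag}(0,R_{ij}),\qquad[\mathcal J(Y),\operatorname{diag}(0,R_{ij})]=\mathcal J(YR_{ij}).$$

Let $i,j,k,l,p$ be distinct, and write $z_{ijk}=f_{ij}-f_{ik}$. From (14) we find $f_{ik}^\top R_{ij}=z_{jki}^\top$ and $f_{kl}^\top R_{ij}=0$. Therefore
$$z_{ijk}^\top R_{jl}=z_{lij}^\top,\qquad B_kR_{ij}=(e_k-e_i)z_{jki}^\top-(e_k-e_j)z_{ikj}^\top, \tag{15}$$
and consequently
$$B_kR_{ij}R_{kl}R_{ip}=(e_j-e_k)z_{pli}^\top .$$

The first rule in (15) prepends a new index to a triple and drops the last one. For $N\ge9$, six such moves lead from any triple of distinct indices to any other, through a triple disjoint from both. Thus every $\mathcal J\big((e_j-e_k)z_{i_1i_2i_3}^\top\big)$, with $j\ne k$ and $i_1,i_2,i_3$ distinct, is $N^{19/2}$ times a bracket of degree $19$.

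Given $Y$, put $v=Y\mathbf 1/N$. Since $B(v)\mathbf 1=Nv$, the matrix $Y'=Y-B(v)$ has zero row and column sums. Hence
$$Y'=\sum_{j}\sum_{\{k,l\}}Y'_{j,\{k,l\}}\,(e_j-e_1)(f_{kl}-f_{12})^\top ,$$
and each $f_{kl}-f_{12}$ is a sum of at most two vectors $z_{i_1i_2i_3}$.

In orthonormal coordinates adapted to the two blocks, each elementary skew-symmetric matrix is either $\mathcal J(Y)$ with $|Y|=1$, or a commutator of two such matrices. It follows that every $\Omega\in\mathfrak{so}(d)$ with $|\Omega|\le\pi$ can be written as $\sum_i\alpha_iZ_i$, where $\alpha_i\ge0$ and the $Z_i$ are brackets of degree at most $38$. Both the number of terms and $\sum_i\alpha_i$ are at most $P=N^{O(1)}$.

*Step 3: short products.* All implied constants below are absolute. Given a bracket $Z$ of degree $k\le38$ and $\delta\in[0,1]$, replace each generator $S$ by $\exp(\delta^{1/k}S)$ and each commutator by a group commutator. By induction, using
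$$UVU^{-1}V^{-1}=I+[U-I,V-I]U^{-1}V^{-1},$$
the resulting product of $O(1)$ factors equals $e^{\delta Z}+O(\delta^{39/38})$.

Substitute these products in the Trotter formula
$$e^\Omega=\Big(\prod_ie^{\alpha_iZ_i/n}\Big)^n+O(P^2/n),\qquad n\ge P .$$
Every element of $SO(d)$ is then within $O(P^2n^{-1/38})$ of a product of $O(nP)$ factors of the kind allowed in Definition 1.

*Step 4: the loop.* Choose $k$ with $d\le2^k<2d$. Choose $d-2$ distinct vectors in $\mathbb F_2^k\times\{0\}$ whose sum $(\sigma,0)$ is nonzero, and add $(0,1)$ and $(\sigma,1)$. This gives distinct vectors $\chi_1,\dots,\chi_d\in\mathbb F_2^{k+1}$ with sum zero.

The matrices $S_\beta=\operatorname{diag}\big((-1)^{\beta\cdot\chi_i}\big)$, $\beta\in\mathbb F_2^{k+1}$, lie in $SO(d)$. The sum $\sum_\beta S_\beta XS_\beta$ is $2^{k+1}$ times the diagonal part of $X$. Let $\Sigma$ be a cyclic permutation matrix, with one sign changed if necessary so that $\det\Sigma=1$. The $q<4d^2$ matrices $\Sigma^mS_\beta$, $0\le m<d$, include $I$ and make the sum in (4) vanish.

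Keep $I$, and approximate the others within $1/(16q)$ by Step 3, using $N^{O(1)}$ factors for each. Then (4) holds. Joining these products as in Lemma 1 gives $h=N^{O(1)}$. ∎

We can now state the main result.

**Proposition 2.** For every $N\ge3$, there are a constant $\kappa\le N^C$, with $C$ absolute, and a smooth signal $r$, with $|r|\le2$ and each derivative bounded, such that the following holds. Let $\hat x(t)=a\,r(at)$. For every gain $c>0$ and every signed graph with $\theta:=\kappa(c+|L|)/a\in(0,1]$, all solutions of (7) satisfy
$$e^{-\theta}\,e^{-\gamma^*(t-s)}|\xi(s)|\ \le\ |\xi(t)|\ \le\ e^{\theta}\,e^{-\gamma^*(t-s)}|\xi(s)|,\qquad t\ge s\ge0. \tag{16}$$
In particular, the single choice $a=\kappa(c+N)$ gives the optimal rate for all graphs with $|w_k|\le1$.

*Proof.* Take $r$ and $\kappa$ from Theorem 1 and Lemma 4. In the time variable $at$, system (7) becomes (1) with matrix $A/a$. Since $|A|\le c+|L|$, Theorem 1 gives (16). If $|w_k|\le1$, then $|L|\le|E|^2=N$. ∎

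Propositions 1(i) and 2 give the exact gain condition.

**Corollary 1.** Let $N\ge3$ and $c>0$. Some signal $\hat x(t)$ drives $(\tilde x,\tilde w)$ to zero from all initial conditions if and only if
$$c>-\bar\lambda=-\frac2{N-1}\sum_kw_k .$$
For given $N$ and $c$, one bounded signal does so exponentially for all graphs with $|w_k|\le1$ that satisfy this inequality.

Thus any positive gain suffices when the total weight is nonnegative, however unstable the network is. With $|w_k|\le1$ and at most $m$ antagonistic edges, $c>2m/(N-1)$ suffices. On the other hand, no signal improves the condition $c>N$ of [4] for the complete graph with all weights $-1$.

Periodic signals, such as sums of commensurate sinusoids, are the usual source of excitation. They cannot replace the signal of Proposition 2.

**Proposition 3.** Let $N\ge4$ and $c>0$, and let $\hat x$ be continuous and $T$-periodic. On each hyperplane $\sum_kw_k=\text{const}$, the spectral radius of $\Phi_A(T)$ exceeds $e^{-\gamma^*T}$ for almost every $w$. Moreover, if $c<N$, then (7) is exponentially unstable for a nonempty open set of weights with $|w_k|<1$ and $c>-\bar\lambda$.

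*Proof.* The rate $\gamma^*$ is constant on the hyperplane. The real matrix $U(w)=e^{\gamma^*T}\Phi_A(T)$ has determinant one. If its spectral radius is at most one, then all its eigenvalues lie on the unit circle, and
$$\Psi(w):=\operatorname{tr}U(w)-\operatorname{tr}U(w)^{-1}=0 .$$
The function $\Psi$ is real analytic, so it suffices to show that it is not identically zero on the hyperplane.

Take orthonormal $u_1,u_2,u_3\in\mathbf 1^\perp$, and put
$$P=u_1u_1^\top,\qquad D=P-\tfrac12(u_2u_2^\top+u_3u_3^\top).$$
Every symmetric matrix that annihilates $\mathbf 1$ is a repelling Laplacian, and $\operatorname{tr}D=0$. So the line $L=L_0-sD$ stays in the hyperplane of $L_0$. Extend $P$ and $D$ by zero to the error space, so that $A=A_0+sD$, and let $s\to\infty$. Since $D\ge-I/2$, we have $|\Phi_A(T)^{-1}|=O(e^{sT/2})$.

Put $V(t)=e^{-st}\Phi_A(t)$ and $S(t)=A_0+J(\hat x(t))$. Then $\dot V=(s(D-I)+S)V$, and $V=O(1)$ on $[0,T]$ because $D\le I$. On the range of $I-P$ we have $D-I\le-I$, so variation of constants gives
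$$|(I-P)V(t)|\le e^{-st}+O(1/s).$$
Since $P$ has rank one, $PJ(\hat x)P=0$ and $PA_0P=\alpha P$ for a real constant $\alpha$. Therefore
$$P\dot V=\alpha PV+PS(I-P)V ,$$
and $V(T)\to e^{\alpha T}P$. We conclude that $e^{-sT}\Psi\to e^{(\gamma^*+\alpha)T}>0$.

If $c<N$, the hyperplane $\gamma^*=0$ meets the open cube $|w_k|<1$ at $w=-(c/N)\mathbf 1$. It therefore contains a point of the cube at which the spectral radius of $\Phi_A(T)$ exceeds one. By continuity, this persists at nearby points with $\gamma^*>0$. ∎

When $c<-\lambda_{\min}(L)$, it is the excitation that stabilizes the network, so it cannot be weak.

**Proposition 4.** Let $0<c<-\lambda_{\min}(L)$, and let $\mu$ be the smallest positive eigenvalue of $A$. If a continuous signal satisfies $\max_{i,j}|\hat x_i(t)-\hat x_j(t)|\le\mu/(4\sqrt N)$ for all $t\ge t_0$, then (7) has an exponentially growing solution.

*Proof.* Write $\xi=\xi_++\xi_-$ according to the positive and nonpositive eigenvalues of the symmetric matrix $A$, and put $Q=|\xi_+|^2-|\xi_-|^2$. By (5), $|J(\hat x)|\le\mu/4$ for $t\ge t_0$. As long as $Q>0$,
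$$\dot Q\ge2\mu|\xi_+|^2-\mu|\xi_+||\xi_-|\ge\mu Q .$$
Every solution with $Q(t_0)>0$ therefore grows exponentially. ∎

Thus $c\ge-\lambda_{\min}(L)$ is necessary if (6) is used with a prescribed reference that itself synchronizes. Below this threshold one can still synchronize, at the price of an unbounded adaptation gain. Take $a\ge\kappa(c+|L|)$ and $0<\beta<\min\{c,c+\bar\lambda\}$, and set
$$\hat x=e^{-\beta t}a\,r(at),\qquad\dot{\hat w}=-e^{2\beta t}B(\hat x)^\top\tilde x .$$
Then $(e^{\beta t}y,\tilde w)$ satisfies (7) with gain $c-\beta$ and signal $a\,r(at)$. By Proposition 2, $x=O(e^{-\beta t})$ and $\tilde w$ decays at rate $2(c-\beta+\bar\lambda)/(N+2)$.

Proposition 2 uses a bound on $|L|$. No such knowledge is needed if the amplitude may grow, however slowly.

**Proposition 5.** Let $N\ge3$, and let $\psi:[0,\infty)\to[1,\infty)$ be nondecreasing and unbounded. There is a smooth signal with $|\hat x(t)|\le2\psi(t)$ such that, for every $c>0$ and every $w\in\mathbb R^M$, (16) holds with some finite $\theta=\theta(c,w)$.

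*Proof.* Play the tours $\omega_k$ from the proof of Theorem 1 in order. If $\omega_k$ starts at time $t_k$, multiply its speed and amplitude by $a_k=\min\{k+1,\psi(t_k)\}$. Since $t_{k+1}-t_k\ge1/(k+1)$, both $t_k$ and $a_k$ tend to infinity.

For fixed $A$, the traceless part of $A/a_k$ lies in $\mathcal A$ for all large $k$. Applying the estimate (13) to these tours shows that $e^{\gamma^*t}\Phi_A(t)$ is bounded. Its determinant is one, so its inverse is bounded as well. ∎

## V. NUMERICAL EXAMPLE

The values in this section are computed from the formulas above, without simulation.

Consider the graph in [4, Fig. 1], which has $N=12$ agents, nine cooperative edges and eleven antagonistic edges. We give these edges the weights $\pm1$. Then $\bar\lambda=-4/11$ and $\gamma^*=(11c-4)/77$. At the gain $c=13$ used in [4], the optimal rate is $139/77\approx1.81$.

The Rayleigh quotient of $e_1-e_5$ is $-3$, so the spectral condition requires at least $c>3$. The exact threshold is $c>4/11$. For instance, at $c=1$ the matrix $cI+L$ is indefinite, yet the signal of Proposition 2 identifies the graph at rate $1/11$.

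The gap between the two conditions can be arbitrarily large. A star with all weights $-1$ has $\lambda_{\min}(L)=-N$ and $\bar\lambda=-2$. The spectral condition is $c>N$, whereas $c>2$ suffices for every $N\ge3$. For $c=3$ and $N\ge4$, Proposition 4 shows that every stabilizing signal has
$$\sup_t\max_{i,j}|\hat x_i(t)-\hat x_j(t)|>\frac{N-3}{4\sqrt N}.$$
Some polynomial growth of the amplitude in Proposition 2 is therefore unavoidable.

## VI. CONCLUSIONS

For noise-free undirected signed networks with $N\ge3$, we determined the optimal rate and the exact gain threshold of edge-based adaptive identification. Both depend on the weights only through their sum. One bounded smooth signal is optimal for all normalized weights, and for $N\ge4$ no periodic signal has this property. The construction has large constants and is not proposed as a practical waveform. Its amplitude is polynomial in $N$, and a lower bound of order $\sqrt N$ holds at gain $c=3$. The correct exponent and the effect of measurement noise remain open.
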